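# A Short Analysis of Search Heuristics in the Dueling Bandit Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a Condorcet winner among $n$ arms, where the winner loses any duel with probability at most $p\le 1/4$. Brandt, Hammer, Kötzing and Sander analyzed a Max-Min Ant System for this task, with learning rate $\rho$ and pheromone bound $\tau_{\min}$. Their main theorem states that the winner's pheromone reaches $1-3p-n\tau_{\min}$ in expected time $O(1/(\tau_{\min}\rho)+\log(1/p)/\rho)$. Their proof combines three drift theorems with a restart argument.

We give a proof by a single application of additive drift, which yields the better bound $10/(\tau_{\min}\rho)$. Our target is the stated one whenever $p\ge(n\tau_{\min})^2$, and is otherwise lower by at most $3(n\tau_{\min})^2$. A correction of this order is necessary, since reaching the uncorrected target can take exponential time. We also derive their stationary bounds for the (1+1) EA, with and without repeated duels, from one balance equation.

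## 1 Introduction

Many randomized search heuristics learn about their options only through noisy comparisons. The *Dueling Bandits* model isolates this feature: there are $n$ options, called *arms*, and a query on two of them returns a random winner (see [1] for a survey). An arm that is the favorite in each of its duels is a *Condorcet winner*.

Brandt, Hammer, Kötzing and Sander [3] asked how well standard heuristics concentrate on such an arm. If it loses each duel with probability $p$, the (1+1) EA needs $p=o(1/n)$ to hold it with stationary probability $1-o(1)$. Their main theorem [3, Theorem 6.3] says that the Max-Min Ant System with iteration-best update (MMAS-ib) needs far less. It makes the following claim.

> **(★)** Let $\rho<1/n$ and $\tau_{\min}\le 1/(10n)$, and let the Condorcet winner lose each duel with probability at most $p\le1/4$. Then its pheromone reaches $1-3p-n\tau_{\min}$ in expected time $O(1/(\tau_{\min}\rho)+\log(1/p)/\rho)$.

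The argument in [3], the only one we know of, has four parts after the drift has been computed. Additive drift brings the pheromone to a constant, negative drift keeps it there, multiplicative drift brings it to the target, and restarts handle failed attempts. That argument ends at the value $1-3p-2n\tau_{\min}$, which is below the value in (★).

In this paper we show that one phase suffices. At pheromone $x$, the drift is roughly $\rho x$ times the distance from $x$ to an equilibrium point. The pheromone bound keeps $x$ at distance $\Omega(\tau_{\min})$ from $0$, and the target lies $\Omega(\tau_{\min})$ below the equilibrium. Hence the drift is $\Omega(\tau_{\min}\rho)$ all the way. Theorem 4.2 concludes that the value
$$1-3\max\{p,(n\tau_{\min})^2\}-n\tau_{\min}$$
is reached in expected time at most $10/(\tau_{\min}\rho)$. This compares with (★) as follows.

- For $p\ge(n\tau_{\min})^2$ it gives (★), without the logarithmic term and without the assumption $\rho<1/n$.
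- For all parameters, our target is at least $1-3p-1.3\,n\tau_{\min}$, which exceeds the value treated by the proof in [3].
- For smaller $p$, claim (★) is false in general, so no proof can cover it verbatim. Proposition 4.3 gives an exponential lower bound at $p=(n\tau_{\min})^2/60$.

Our ingredients have precedents. The plan of bounding the normalization and then computing the drift of the winner's pheromone comes from [3]. We redo both steps with sharper estimates and use no result of that paper. Reinforcing the winner of two sampled alternatives has also been studied in urn models by Laslier and Laslier [7] and by Brandl and Brandt [2], and the formula for the winning probability behind (3) appears in [2]. Our contributions are the uniform drift bound, which removes the phases, and the corrected target.

Section 2 fixes the model and the tools. Section 3 gives short proofs of the companion results on the (1+1) EA. Section 4, which is independent of Section 3, proves the main theorem.

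## 2 Methods and Tools

Let $n\ge2$ and $[1..n]=\{1,\dots,n\}$. A query on arms $i\ne j$ returns $i$ with probability $M(i,j)\in(0,1)$ and $j$ with probability $M(j,i)=1-M(i,j)$, independently of the past. A query on $i$ and $i$ returns $i$. The Condorcet winner is denoted by $i^*$.

The only tool for the main theorem is the additive drift theorem of He and Yao [4]. We include the standard proof.

**Lemma 2.1 (Additive drift).** *Let $(X_t)_{t\ge0}$ take values in $[0,1]$ and be adapted to a filtration $(\mathcal F_t)$. Let $T$ be a stopping time and $\delta>0$. If $\mathrm E[X_{t+1}-X_t\mid\mathcal F_t]\ge\delta$ whenever $t<T$, then $\mathrm E[T]\le1/\delta$.*

*Proof.* For every $N$,
$$1\ge \mathrm E[X_{\min(N,T)}-X_0]=\sum_{t<N}\mathrm E\big[(X_{t+1}-X_t)\mathbf 1_{t<T}\big]\ge\delta\sum_{t<N}\Pr[T>t].$$
Let $N\to\infty$. ∎

Corollary 3.2 and Proposition 4.3 use Hoeffding's inequality [5]: for $Y\sim\mathrm{Bin}(k,r)$ and $\delta>0$, we have $\Pr[Y\le(r-\delta)k]\le e^{-2\delta^2k}$.

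## 3 Stochastic Queries: the (1+1) EA

The (1+1) EA stores one arm. In each iteration it queries this arm against a uniformly random one and stores the winner. It therefore moves from $i$ to $j\ne i$ with probability $M(j,i)/n>0$, and has a unique stationary distribution $\pi$. The next lemma gives the bounds of [3, Lemma 4.2].

**Lemma 3.1.** *Suppose $0\le p_u\le M(i,i^*)\le p_l<1$ for all $i\ne i^*$. Then*
$$\frac{1-p_l}{1-p_l+(n-1)p_l}\le\pi_{i^*}\le\frac{1-p_u}{1-p_u+(n-1)p_u}.$$

*Proof.* In stationarity, leaving $i^*$ is as likely as entering it:
$$\pi_{i^*}\sum_{i\ne i^*}M(i,i^*)=\sum_{i\ne i^*}\pi_iM(i^*,i).$$
Hence $(n-1)p_l\,\pi_{i^*}\ge(1-p_l)(1-\pi_{i^*})$ and $(n-1)p_u\,\pi_{i^*}\le(1-p_u)(1-\pi_{i^*})$. Solve for $\pi_{i^*}$. ∎

In particular, $p_u=\Omega(1/n)$ keeps $\pi_{i^*}$ bounded away from $1$. The proof is the textbook cut argument [8, Chapter 7]. Unlike the detailed balance equations used in [3], it is also valid when the chain is not reversible.

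**Corollary 3.2 (Boosting).** *Suppose $M(i^*,i)\ge1/2+\delta$ for some $\delta>0$ and all $i\ne i^*$. Replace each query by the majority of $k$ duels, with $k$ odd. Then $\pi_{i^*}\ge1-(n-1)e^{-2\delta^2k}$.*

*Proof.* By Hoeffding's inequality, Lemma 3.1 applies to the majority outcomes with $p_u=0$ and $p_l=e^{-2\delta^2k}$. Thus $1-\pi_{i^*}\le(n-1)p_l/(1+(n-2)p_l)\le(n-1)p_l$. ∎

Taking $k\ge\delta^{-2}\ln n$ gives $\pi_{i^*}\ge1-1/n$. This is the lower bound of [3, Corollary 5.7], without the Plackett-Luce assumption made there.

## 4 Stochastic Queries: Ant Colony Optimization

We use the version of MMAS-ib defined in [3]; see [6, 9] for background. It maintains a probability vector $\tau^t$ of *pheromones*. From now on we write $m=\tau_{\min}$ and assume $0<m\le1/(10n)$ and $0<\rho<1$.

**Algorithm 1 (MMAS-ib).** Start with $\tau^0_i=1/n$ for all $i\in[1..n]$. For $t=0,1,2,\dots$:

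1. Draw two arms independently from $\tau^t$ and query them. Call the winner $w_t$.
2. Set $v_{w_t}=(1-\rho)\tau^t_{w_t}+\rho$, and $v_i=\max\{(1-\rho)\tau_i^t,\,m\}$ for $i\ne w_t$.
3. Set $\tau^{t+1}=v/Z_t$, where $Z_t=\sum_iv_i$.

Let $X_t=\tau^t_{i^*}$, and let $\mathcal F_t$ be the history before iteration $t$. Define
$$a=(n-1)m,\qquad s=\frac a{1-a},\qquad \ell=(1-\rho s)m.$$
Then
$$a\le\tfrac1{10},\qquad s=a(1+s)\le\tfrac19,\qquad \tfrac89m\le\ell\le m.\tag{1}$$

### 4.1 Reaching the target

We first bound the normalizing factor.

**Lemma 4.1.** *For all $t$ and $i$, we have $\tau_i^t\ge\ell$ and $1\le Z_t\le1+\rho s$.*

*Proof.* Initially all pheromones are at least $\ell$. Suppose this holds at time $t$. Then, for every $i$,
$$(1-\rho)\tau_i^t\ge m-\rho(1+s)m\ge m-\rho.$$
So every $v_i$, including the winner's, is at least $m$, and each of the $n-1$ maxima in step 2 adds at most $\rho(1+s)m$. Without these additions the entries would sum to $1$. Hence $1\le Z_t\le1+\rho(1+s)a=1+\rho s$, and $\tau_i^{t+1}\ge m/(1+\rho s)\ge\ell$. ∎

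In particular, for all $t$ and $i$,
$$\tau_i^{t+1}\ge\frac{(1-\rho)\tau_i^t+\rho\,\mathbf 1_{w_t=i}}{1+\rho s}.\tag{2}$$

**Theorem 4.2.** *Suppose $p\in[0,1/4]$ and $M(i^*,i)\ge1-p$ for all $i\ne i^*$. Let $q=\max\{p,(nm)^2\}$, and let $T$ be the first time that $X_t\ge1-3q-nm$. Then*
$$\mathrm E[T]\le\frac{10}{m\rho}.$$

*Proof.* Note that $q\le1/4$. Let $t<T$ and $x=X_t$. The arm $i^*$ wins if it is drawn twice, or if it is drawn once and wins the duel. So
$$\Pr[w_t=i^*\mid\mathcal F_t]\ge x^2+2x(1-x)(1-q)=x+(1-2q)x(1-x).\tag{3}$$
Inserting this into (2) gives
$$\mathrm E[X_{t+1}-X_t\mid\mathcal F_t]\ge\frac{\rho\,x\,g}{1+\rho s},\qquad\text{where } g=(1-2q)(1-x)-s.$$
We check that $xg\ge m/9$, using (1).

- If $x\le1/2$, then $g\ge\frac14-\frac19\ge\frac18$, while $x\ge\frac89m$ by Lemma 4.1.
- If $x>1/2$, we use that $t<T$ implies $1-x>3q+m+a$. Since $s=a+as$ and $as\le\frac{10}9a^2\le\frac{10}9q$,
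$$g\ge(1-2q)(3q+m)-2qa-as\ge\frac{3q+m}2-\frac q5-\frac{10q}9\ge\frac m2 .$$

As $1+\rho s\le10/9$, the drift is at least $m\rho/10$. Lemma 2.1 gives the claim. ∎

### 4.2 The correction is necessary

The proof of the main theorem is complete. We now show that $q$ cannot be replaced by $p$ in its statement. The reason is that both sampled arms differ from $i^*$ with probability about $(nm)^2$ or more. In that case another arm is reinforced, however strong $i^*$ is.

**Proposition 4.3.** *Fix $c\in(0,1/10]$, and let $m=c/n$ and $\rho=1/(2n)$. Let $T$ be the first time that $X_t\ge\theta:=1-c-c^2/20$. Then $\mathrm E[T]\ge e^{\Omega(n)}$ as $n\to\infty$, for every $M$.*

*Proof.* Since $Z_t\ge1$ and $m\le\rho$, we have $X_{t+1}\le X_t+\rho$. Thus, for $n\ge3$ and $t<n$, we have $X_t\le1/n+1/2<\theta$.

Now fix $t\ge n$, and let $k_i$ be the number of wins of arm $i$ in iterations $t-n,\dots,t-1$. Put $\lambda=(1-\rho)/(1+\rho s)$. Then $\lambda\ge1-\rho(1+s)\ge1-5/(9n)$, so $\lambda^n\ge4/9$ by Bernoulli's inequality. Iterating (2) gives $\tau_i^t\ge\lambda^n\rho k_i\ge2k_i/(9n)$. It follows that
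$$\tau_i^t\ge\ell+\frac{k_i}{9n},$$
by $\ell\le1/(9n)$ if $k_i\ge1$, and by Lemma 4.1 if $k_i=0$. With $b=(n-1)\ell$ and $K=\sum_{i\ne i^*}k_i$, summing over $i\ne i^*$ yields
$$1-X_t\ge b+\frac K{9n}.$$

By Lemma 4.1, in each iteration both samples differ from $i^*$ with probability at least $b^2$, whatever the history. So $K$ stochastically dominates $\mathrm{Bin}(n,b^2)$. By Hoeffding's inequality, $K\ge nb^2/2$ except with probability at most $\varepsilon=e^{-nb^4/2}$. In that case $1-X_t\ge b+b^2/18$. Since $b\to c$, this exceeds $c+c^2/20$ for large $n$.

Hence, for large $n$, we have $\Pr[X_t\ge\theta]\le\varepsilon$ for every $t$. A union bound gives $\Pr[T\le1/(2\varepsilon)]\le1/2$, so $\mathrm E[T]\ge1/(4\varepsilon)=e^{\Omega(n)}$. ∎

Now take $p=c^2/60$ and $M(i^*,i)=1-p$ for all $i\ne i^*$; for example, $c=1/10$ and $p=1/6000$. All hypotheses of (★) hold, and its target $1-3p-nm$ equals $\theta$. Claim (★) would give expected time $O(n^2)$, contradicting Proposition 4.3. As $c$ may be arbitrarily small, the term $(nm)^2$ in Theorem 4.2 is optimal up to a constant factor among corrections that depend only on $nm$.

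## 5 Conclusion

The pheromone of the Condorcet winner has drift at least $\tau_{\min}\rho/10$ until it reaches its target, so additive drift alone bounds the time that MMAS-ib needs. For $\tau_{\min}\le p/n$, Theorem 4.2 gives a pheromone of at least $1-4p$. With Lemma 3.1, this recovers the separation between MMAS-ib and the (1+1) EA found in [3].

Our counterexample uses $\rho$ and $\tau_{\min}$ of order $1/n$. We have not determined for which smaller values of these parameters the uncorrected target is reached quickly when $p<(n\tau_{\min})^2$.
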